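# The Optimal Rate of Explicit Algorithms for Time-Varying Systems Contracting in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction of a dynamical system is usually certified in a norm built for the purpose, while its Lipschitz constant is known in the Euclidean norm. Standard guarantees for the explicit Euler method need both constants in one norm, and so lose a factor $K^2$, where $K$ is the distortion between the two norms. We determine the worst-case loss for time-varying systems. Let $\kappa\ge 2$ be the ratio of the Euclidean Lipschitz constant to the contraction rate. We first show that the Euler method converges with factor $1-\Omega(1/(\kappa^2\min\{\kappa,1+\ln K\}))$ per step, in every norm and dimension. Our main result is a matching lower bound, in high dimension, for all randomized algorithms that evaluate the vector field once per sampling time and are not given the norm. Thus the familiar $\kappa^2$ law becomes a $\kappa^3$ law when arbitrary non-Euclidean norms are allowed. Finally, we determine the largest stable Euler step-size up to a universal constant.

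## 1 Introduction

**Problem statement and motivation.** Cisneros-Velarde and Bullo (2021) propose to design algorithms by proving that a flow is contracting and then discretizing it. Their Theorem 3.4 concerns a time-varying vector field with contraction rate $\gamma$ and Lipschitz constant $\ell$, both measured in a norm $|P^{1/2}x|$. The explicit Euler method is then stable for step-sizes below $2\gamma/\ell^2$. With the best step-size, it halves the error in $O(\kappa^2)$ steps, where $\kappa=\ell/\gamma$.

The two constants seldom come in the same norm. When those authors treat their acceleration flow, they bound the Euclidean Lipschitz constant and convert it. This divides their step-size by $K^2=\lambda_{\max}(P)/\lambda_{\min}(P)$. The same conversion is needed for non-Euclidean norms, such as the Lyapunov norms of switched systems, for which a bound on the distortion $K$ may not even be available.

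The Euler iteration itself never refers to the norm. We therefore ask how much of the factor $K^2$ is real, and whether a better algorithm can avoid it.

**Literature review.** The use of matrix measures to analyze numerical integration is classical (Desoer and Haneda, 1972), as is the forward step method for strongly monotone operators (Ryu and Boyd, 2016). When both constants refer to one arbitrary norm, the Euler method has factor $1-1/(4\kappa^2)+O(\kappa^{-3})$ (Jafarpour et al., 2021; Bullo et al., 2021); see also Davydov et al. (2024). In our setting, these results give $O(K^2\kappa^2)$ steps to halve the error.

The closest lower bound is due to Guille-Escuret et al. (2022). They show that the factor $(1-\kappa^{-2})^{1/2}$ is optimal under a restricted secant inequality and an error bound. This is essentially the case $K=1$ of our problem. Madden et al. (2021) prove tracking lower bounds for time-varying gradient fields. We know of no earlier lower bound for our problem that exceeds order $\kappa^2$.

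For linear switched systems, exponential stability survives Euler discretization with a small enough step (Molchanov and Pyatnitskiy, 1989). Protasov and Jungers (2014) and Protasov (2022) estimate this step through Markov–Bernstein inequalities. For stability margin $\varepsilon$, dimension $n$ and spectral radii at most one, their explicit uniform estimate has order $\varepsilon/n^2$ and requires real spectra.

**Contributions.** Put $\Lambda=\min\{\kappa,1+\ln K\}$.

- We replace the factor $K^2$ by $O(\Lambda)$ in the convergence guarantee of the Euler method. In particular, a step-size of order $\gamma^2/\ell^3$ is stable whatever the norm.
- We show that no algorithm using one evaluation per sampling time, and not given the norm, improves on order $\kappa^2\Lambda$. The hard systems are affine, time-varying and high-dimensional. They also give the optimal order of the tracking error when $K\le e^\kappa$.
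- We show that the largest uniformly stable step-size has order $\gamma/(\ell^2\Lambda)$. For switched systems with matrices of Euclidean norm at most one, the optimal dimension-free step has order $\varepsilon^2$, with no assumption on the spectra.

**Paper organization.** Section 2 fixes notation. Section 3 analyzes the Euler method, Section 4 presents the lower bound, and Section 5 treats the step-size. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries and notation

### 2.1 Notation and definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm, with dual $\|\cdot\|_*$. The same symbols denote the induced matrix norms. The matrix measure is $\mu(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$.

A norm has *distortion at most $K$* if, for some $a>0$, we have $a|x|\le\|x\|\le aK|x|$ for all $x$. In that case $\|A\|\le K|A|$. For $0<\gamma\le\ell$, put

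$$\kappa=\ell/\gamma,\qquad \Lambda=\min\{\kappa,1+\ln K\},\qquad \mathcal A=\{A:\ |A|\le\ell,\ \mu(A)\le-\gamma\}.$$

The class $\mathcal C(\gamma,\ell,K)$ consists of the systems $\dot x=g(x,t)$, in any finite dimension and piecewise continuous in $t$, with two properties:

1. Each $g(\cdot,t)$ is $\ell$-Lipschitz in the Euclidean norm.
2. In one fixed norm of distortion at most $K$, $\mu(Dg(x,t))\le-\gamma$ for all $t$ and almost all $x$.

No bound is imposed on how fast $g$ varies in time.

Fix sampling times $0=t_0<t_1<\cdots$. An *algorithm* chooses each point $x_j$ as a measurable function of a random seed and of $g(x_0,t_0),\dots,g(x_{j-1},t_{j-1})$. It may depend on $\gamma,\ell,K$, the dimension and the horizon, but it is not given the norm. The *explicit Euler method* is $x_{j+1}=x_j+hg(x_j,t_j)$. In numerical integration $t_j=jh$, but we assume this only in Section 5.

### 2.2 Review of basic results on contraction theory

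The measure $\mu$ is subadditive and convex, and satisfies $\mu(A)\le\|A\|$ and $\mu(A+cI)=\mu(A)+c$. Moreover, $\mu(A)\le-\gamma$ if and only if $\|e^{tA}\|\le e^{-\gamma t}$ for all $t\ge0$. In that case

$$\|(I-cA)^{-1}\|\le(1+c\gamma)^{-1}\qquad(c>0). \tag{1}$$

See Desoer and Haneda (1972). For a system in $\mathcal C(\gamma,\ell,K)$ and any $x,x',t$,

$$g(x,t)-g(x',t)=A(x-x')\quad\text{for some }A\in\mathcal A. \tag{2}$$

To see this, mollify $g(\cdot,t)$, average its Jacobian along the segment from $x'$ to $x$, and use that $\mathcal A$ is compact and convex.

## 3 Stability of the explicit Euler method under two norms

**Theorem 3.1 (Convergence and tracking).** *Consider a system in $\mathcal C(\gamma,\ell,K)$, and let*

$$0<h\le h^*:=10^{-4}\frac{\gamma}{\ell^2\Lambda},\qquad \Gamma:=(eK)^{1/(4\kappa)}.$$

*(i) Any two Euler sequences satisfy*

$$\|x_k-x'_k\|\le\Gamma e^{-\gamma hk/4}\|x_0-x'_0\|.$$

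*There is also a norm in which every map $x\mapsto x+hg(x,t)$ contracts by the factor $e^{-\gamma h/4}$.*

*(ii) If $g(x^*(t),t)=0$ for all $t$ and $\|x^*(t_{j+1})-x^*(t_j)\|\le\rho$ for all $j$, then*

$$\|x_k-x^*(t_k)\|\le\Gamma e^{-\gamma hk/4}\|x_0-x^*(0)\|+\frac{5\Gamma\rho}{\gamma h}.$$

**Remark 3.2 (Comparison with converting the Lipschitz constant).** Conversion gives a step-size of order $\gamma/(\ell^2K^2)$. Theorem 3.1 replaces $K^2$ by a logarithm, and the logarithm stops mattering once it reaches $\kappa$. Since $h^*\ge10^{-4}\gamma^2/\ell^3$, it suffices to know that some norm certifies the rate $\gamma$.

## 4 A matching lower bound for all algorithms

**Theorem 4.1 (Lower bounds on convergence and tracking).** *There is a universal constant $C$ with the following properties. Let $\kappa\ge2$, $K\ge1$ and $k\ge1$, and fix any sampling times.*

*(i) In some finite dimension there is a probability distribution on affine systems in $\mathcal C(\gamma,\ell,K)$, each with a constant equilibrium $x^*$ satisfying $|x^*|=1$, such that every algorithm has*

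$$|x_k-x^*|\ge\tfrac14\exp\Big(-\frac{Ck}{\kappa^2\Lambda}\Big)$$

*with probability at least $9/10$.*

*(ii) Let $k\ge\kappa^2\Lambda$ and $\rho>0$. In some finite dimension there is a distribution on affine systems in $\mathcal C(\gamma,\ell,K)$, whose equilibria satisfy $x^*(0)=0$ and $\|x^*(t_{j+1})-x^*(t_j)\|\le\rho$, such that every algorithm has*

$$\|x_k-x^*(t_k)\|\ge\rho\kappa^2\Lambda/C$$

*with probability at least $9/10$.*

**Corollary 4.2 (Optimality of the Euler method).** *Let $\kappa\ge2$. In the worst case over $\mathcal C(\gamma,\ell,K)$, the Euler method with $h=h^*$ and $x_0=0$ attains both of the following optimal orders.*

*(i) For a constant equilibrium and $0<\varepsilon\le1/(16K)$, reaching $|x_k-x^*|\le\varepsilon|x^*|$ with probability $1/2$ takes $\Theta(\kappa^2\Lambda\ln(1/\varepsilon))$ evaluations.*

*(ii) For $K\le e^\kappa$, $x^*(0)=0$ and drift at most $\rho$ per sample, the tracking error in the contraction norm at any time $k\ge\kappa^2\Lambda$ is $\Theta(\rho\kappa^2\Lambda)$.*

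*Proof.* Theorem 4.1 gives the lower bounds. For the upper bounds, note that $\gamma h^*=10^{-4}/(\kappa^2\Lambda)$. In (i), Theorem 3.1 gives $|x_k-x^*|\le K\Gamma e^{-\gamma h^*k/4}|x^*|$. In (ii), it applies with $\Gamma\le e^{1/2}$. ∎

Theorem 4.1 rests on the following construction.

**Proposition 4.3 (Contracting matrices that hide a direction).** *There is a universal $c_0\in(0,1]$ such that, for $\kappa\ge2$ and $K\ge1$, some integer $N\in[c_0\kappa^2\Lambda,\kappa^2\Lambda]$ has the following property. For each $k\ge1$ there are a norm of distortion at most $K$ on some $\mathbb R^d$, matrices $A_0,\dots,A_{k-1}\in\mathcal A$, and vectors $z,w$ with*

$$|z|=1,\qquad w^\top z=1,\qquad |w|\le2\cdot33^{k/N},$$

*and*

$$w^\top A_{j_s}\cdots A_{j_1}z=0\quad\text{whenever } s\ge1\text{ and } j_1<\dots<j_s. \tag{3}$$

*If $k=N$, then also $\|z\|\,\|w\|_*\le4$. For fixed $\kappa$ and $K$, we have $d=O(k)$.*

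**Remark 4.4 (Idea of the construction).** The system switches among $N$ modes. An algorithm applies each mode once, whereas a flow also involves higher powers of every mode it visits. However the flow divides a time $S\le N$ among the modes, these repetitions have total weight at least of order $S^2/N$, as in the birthday problem. A Chebyshev polynomial of degree $m$ turns a weight $1/m$ into a constant loss, at the price of distortion $e^{O(m)}$ and a delay $m$. The flow therefore contracts in time $O(m+\sqrt{N/m})$, while an algorithm needs $N$ steps. Combining the birthday bound with Chebyshev amplification is borrowed from the quantum collision algorithm of Brassard, Høyer and Tapp (1998).

**Remark 4.5 (Scope).** Suppose that a method keeps its iterates in the span of the answers it has received. By (3), its iterates on the fields $A_j(x-z)$ stay in $w^\perp$. For such methods the lower bound holds even if the norm and the matrices are known. On the other hand, Theorem 4.1 does not cover time-invariant fields or repeated evaluations at one sampling time.

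The norm in the construction cannot in general be a weighted Euclidean norm. We record this only to delimit the lower bound. It follows from the interpolation method of Stein (1956) and is not used elsewhere.

**Proposition 4.6 (A non-Euclidean norm is needed).** *Let $0<\gamma<\ell$ and $h>0$, and let the contraction norm be $|P^{1/2}x|$ with $P\succ0$. For some $\theta\in(0,1)$ depending only on $\gamma,\ell,h$, every $I+hA$ with $A\in\mathcal A$ has norm at most $(1-2h\gamma+h^2\ell^2)^{1/2}$ with respect to $|P^{(1-\theta)/2}x|$.*

## 5 The largest stable step-size

In this section $t_j=jh$.

**Theorem 5.1 (Instability beyond the threshold).** *There is a universal $C_1$ such that, whenever $h\ge C_1\gamma/(\ell^2\Lambda)$, the class $\mathcal C(\gamma,\ell,K)$ contains*

*(i) a linear system with periodic, piecewise constant coefficients that has an unbounded Euler sequence; and*

*(ii) a smooth time-invariant system whose Euler map is not nonexpansive in any norm.*

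**Corollary 5.2 (Switched systems).** *Let $0<\varepsilon\le1/4$. Let $\mathcal M$ be a compact set of matrices with $|M|\le1$, such that $\dot x=M(t)x$ is exponentially stable under arbitrary switching in $\mathcal M$. For $0<h\le10^{-5}\varepsilon^2$, the discrete switched system with matrices $I+h(M-\varepsilon I)$ is exponentially stable. For each $h\ge32C_1\varepsilon^2$, this conclusion fails for some finite set $\mathcal M$ as above.*

*Proof.* The supremum of $|x(t)|$ over all times and all trajectories starting at $x$ defines a norm in which $\mu(M)\le0$ on $\mathcal M$. Apply Theorem 3.1 with $\gamma=\varepsilon$ and $\ell=2$. For the converse, apply Theorem 5.1(i) with $\gamma=2\varepsilon$, $\ell=1/2$ and $K=e^\kappa$, and add $\varepsilon I$ to each matrix. ∎

## 6 Conclusion

For time-varying systems, measuring contraction in an arbitrary norm and the Lipschitz constant in the Euclidean norm costs a factor of order $\min\{\kappa,1+\ln K\}$ in the worst case. The explicit Euler method attains this order. In high dimension, neither memory, adaptivity nor randomization improves on it with one evaluation per sampling time.

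Our examples have dimension exponential in $N$, and we have not optimized the constants. The sharp dependence on the dimension remains open. We also do not know whether the Euler iterates of a time-invariant system can fail to converge at step-sizes of order $\gamma^2/\ell^3$, since Theorem 5.1(ii) shows only that contraction is lost.

# Appendix

## A Proof of Theorem 3.1

Rescale so that $\ell=1$ and $\gamma=1/\kappa$. Put $\nu=1+\ln K$ and $T=kh$. We show that, for all $A_0,\dots,A_{k-1}\in\mathcal A$,

$$\|(I+hA_{k-1})\cdots(I+hA_0)\|\le e^{\gamma(\nu-T)/4}=\Gamma e^{-\gamma hk/4}. \tag{4}$$

For complex $c$ with $|c-h|\le1/4$, let $\Pi(c)$ be the product, in the same order, of the factors $I+hA_j(I-cA_j)^{-1}$. It is holomorphic in $c$, and $\Pi(0)$ is the product in (4). Since $|c|\le1/2$, we have $|\Pi(c)|\le e^{2T}$.

For real $c\in[h,h+1/4]$, each factor equals

$$(1-h/c)I+(h/c)(I-cA_j)^{-1}.$$

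By (1), its norm is at most $1-h\gamma/(1+c\gamma)$. Hence $\|\Pi(c)\|\le e^{-\gamma T/2}$ on this segment.

Take real vectors with $\|v\|=\|w\|_*=1$, so that $|v|\,|w|\le K$. Let $f(c)=e^{\gamma T/2}w^\top\Pi(c)v$. Then $|f|\le1$ on the segment and $|f|\le e^{\nu+3T}$ on the disc.

Consider the subharmonic function $\ln|f(h+\zeta^2/4)|$ on the upper half of the unit disc. The bounded harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on the diameter and $1$ on the arc, and is at most $\frac4\pi\arctan|\zeta|$. The maximum principle gives

$$|f(c)|\le\exp\big(3(\nu+3T)\,|c-h|^{1/2}\big)\qquad(|c-h|\le1/4). \tag{5}$$

*Case $\Lambda=\kappa$.* Here $\sqrt h\le\gamma/100$. Taking $c=0$ in (5) gives

$$\|\Pi(0)\|\le\exp\big(-\gamma T/2+0.03\gamma(\nu+3T)\big),$$

which implies (4).

*Case $\Lambda=\nu\le\kappa$.* Here $h\le10^{-4}\gamma/\nu\le(21\nu)^{-2}$. Suppose first that $T\le2\nu$. By (5), $|f|\le e$ on the disc $|c-h|\le(21\nu)^{-2}$. The Schwarz lemma, applied to $f-f(h)$, gives

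$$|f(0)|\le1+(e+1)(21\nu)^2h\le e^{\gamma\nu/4}.$$

Thus $\|\Pi(0)\|\le e^{-\gamma T/2+\gamma\nu/4}$. For general $T$, split the product into groups of $\lceil\nu/h\rceil$ factors and at most one shorter group. Each group has duration at most $2\nu$, and there are at most $T/\nu+1$ groups. Multiplying their bounds proves (4).

By (2), the difference of two Euler sequences evolves by such products. This proves the estimate in (i). The norm required in (i) is the supremum of $e^{\gamma hk/4}\|(I+hA_{k-1})\cdots(I+hA_0)x\|$ over $k\ge0$ and $A_j\in\mathcal A$.

For (ii), the error $\Delta_j=x_j-x^*(t_j)$ satisfies

$$\Delta_{j+1}=(I+hA_j)\Delta_j-\big(x^*(t_{j+1})-x^*(t_j)\big)$$

with $A_j\in\mathcal A$. Expand this recursion, apply (4), and use $(1-e^{-\gamma h/4})^{-1}\le5/(\gamma h)$. ∎

## B Proof of Proposition 4.3

Let $D=\lfloor\kappa/10^4\rfloor$ and $m=\min\{D,\lfloor(\ln K)/9\rfloor\}$.

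### B.1 The case $m<4$

Here $\Lambda\le4\cdot10^4$, so we may take $N=\lfloor\kappa^2\rfloor$ and the Euclidean norm. We use a linear version of the construction of Guille-Escuret et al. (2022).

In $\mathbb R^{k+1}$ with orthonormal basis $e_0,\dots,e_k$, put $\omega=\sqrt{\ell^2-\gamma^2}$, $u_0=e_0$ and

$$u_{j+1}=(\omega u_j+\gamma e_{j+1})/\ell,\qquad A_j=-\gamma I+\omega(e_{j+1}u_j^\top-u_je_{j+1}^\top).$$

Then $|u_j|=1$ and $A_j\in\mathcal A$. The matrix $A_j$ maps $Z_j=\operatorname{span}\{e_0,\dots,e_j\}$ into $Z_{j+1}\cap u_{j+1}^\perp$, which is orthogonal to $u_k$. So $z=e_0$ and $w=(\ell/\omega)^ku_k$ satisfy $w^\top z=1$ and (3). Finally, $|w|=(1-\kappa^{-2})^{-k/2}\le e^{k/N}$, which gives the remaining bounds.

From now on $4\le m\le D$, and we take $N=mD^2$. This lies in $[c_0\kappa^2\Lambda,\kappa^2\Lambda]$ for a universal $c_0$.

### B.2 Commuting modes that detect repetition

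For $\zeta\in[0,1]$, let

$$B(\zeta)=\begin{bmatrix}0&-\sqrt\zeta\\ \sqrt\zeta&-1-\zeta\end{bmatrix}.$$

Then $|B(\zeta)|\le3$, $B(\zeta)+B(\zeta)^\top\preceq0$ and $e_1^\top B(\zeta)e_1=0$. If $E$ is an exponential random variable of mean one and $\tau\ge0$, then

$$e_1^\top e^{\tau B(\zeta)}e_1=e^{-\tau}+\int_0^\tau e^{-s-\zeta(\tau-s)}\,ds=\mathbb E\,e^{-\zeta(\tau-E)_+}. \tag{6}$$

The first equality holds because both sides solve $\phi''+(1+\zeta)\phi'+\zeta\phi=0$ with $\phi(0)=1$ and $\phi'(0)=0$.

Define the Fejér polynomial $p(s)=\sum_{q<m}p_qs^q$ by

$$p(\cos^2\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}.$$

Then $p(1)=1$, and on $[0,1)$,

$$0\le p(s)\le\min\Big\{1,\frac1{m^2(1-s)}\Big\}. \tag{7}$$

We have $p(s)=U_{m-1}(\sqrt s)^2/m^2$, where $U_q$ is the Chebyshev polynomial of the second kind. By the recurrence $U_{q+1}(x)=2xU_q(x)-U_{q-1}(x)$, the absolute values of the coefficients of $U_q$ sum to at most $3^q$. Hence $\sigma:=\sum_q|p_q|\le9^m$.

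Let $H=\bigoplus_{q=0}^{m-1}(\mathbb R^2)^{\otimes N}$. For $1\le i\le N$, let $B_i$ act on summand $q$ by applying $B(q/m)$ to the $i$th tensor factor. The $B_i$ commute, $|B_i|\le3$, and $B_i+B_i^\top\preceq0$. Put

$$u=\bigoplus_q\sqrt{|p_q|/\sigma}\;e_1^{\otimes N},\qquad v=\bigoplus_q\operatorname{sign}(p_q)\sqrt{|p_q|\sigma}\;e_1^{\otimes N}.$$

Then $|u|=1$, $|v|\le9^m$ and $v^\top u=1$. Writing $B_J=\prod_{i\in J}B_i$, we also have

$$v^\top B_Ju=0\quad\text{for every nonempty }J\subseteq\{1,\dots,N\}. \tag{8}$$

For $\tau\in[0,\infty)^N$, let $F(\tau)=v^\top\exp(\sum_i\tau_iB_i)u$. We claim that

$$0\le F(\tau)\le1,\qquad\text{and}\qquad F(\tau)\le\tfrac14\ \text{ if }\ S:=\sum_i\tau_i\ge10D. \tag{9}$$

By (6),

$$F(\tau)=\mathbb E\,p(e^{-Y/m}),\qquad Y=\sum_i(\tau_i-E_i)_+,$$

where the $E_i$ are independent copies of $E$. So (7) gives the first claim.

For the second claim, (7) and the inequality $(1-e^{-x})^{-1}\le1+1/x$ give

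$$p(e^{-Y/m})\le\frac1{m^2}+\frac1{mY}\le\frac18\qquad\text{if }Y\ge16/m.$$

The second equality in (6) holds for all $\zeta>0$. For $\zeta>1$, it yields $\mathbb E\,e^{-\zeta(\tau_i-E_i)_+}\le e^{-\tau_i}(1+1/(\zeta-1))$. Markov's inequality with $\zeta=1+mD/4$ now gives

$$\mathbb P(Y\le16/m)\le\exp\Big(\frac{16\zeta}m+\frac N{\zeta-1}-S\Big)\le e^{4+8D-S}\le e^{-4}<\frac18.$$

This proves (9).

### B.3 A delay line

The vector $v$ is exponentially long, so we precede $H$ by an amplifier. Let $V=\mathbb R^m\oplus H$, let $f_0,\dots,f_{m-1}$ be the standard basis of $\mathbb R^m$, and put $f_m=u$. Define

$$G_if_q=-f_q+9f_{q+1}\quad(q<m),\qquad G_i|_H=B_i,\qquad y=\sum_{q<m}9^{-q}f_q+9^{-m}v.$$

Then $|G_i|\le12$, $|y|\le3/2$ and $y^\top f_0=1$. Also $y^\top G_if_q=0$ for $q<m$. Together with (8), this shows that the subspaces $V_i=\mathbb R^m\oplus\operatorname{span}\{B_Ju:J\subseteq\{1,\dots,i\}\}$ satisfy

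$$G_iV_{i-1}\subseteq V_i\cap y^\perp. \tag{10}$$

Let $\Phi(t,s)$ be the transition matrix of $\dot x=G_{i(t)}x$ for any piecewise constant switching signal. The norm $\sum_{q<m}9^{m-q}|x_q|+|x_H|$ does not increase along trajectories, because the decay of each $x_q$ offsets what it feeds into the next component. This norm lies between $|x|$ and $K_0|x|$, where $K_0=2\cdot9^m$. Therefore

$$|\Phi(t,s)|\le K_0\qquad(t\ge s). \tag{11}$$

The trajectory starting from $f_0$ at time $s$ has $x_q(t)=9^qe^{-(t-s)}(t-s)^q/q!$ for $q<m$. Let $\Theta$ be a sum of $m$ independent copies of $E$, and let $\tau(r,t)$ list the times spent in each mode during $[r,t]$. Since the $B_i$ commute, variation of constants gives

$$\psi(t,s):=y^\top\Phi(t,s)f_0=\mathbb P(\Theta>t-s)+\mathbb E\big[\mathbf 1_{\{\Theta\le t-s\}}F(\tau(s+\Theta,t))\big].$$

We have $\mathbb P(\Theta>4D)\le m/(4D)\le1/4$. So (9) implies

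$$0\le\psi(t,s)\le1,\qquad\text{and}\qquad\psi(t,s)\le\tfrac12\ \text{ if }\ t-s\ge14D. \tag{12}$$

### B.4 Restarts and the contraction norm

Next we turn the constant loss in (12) into exponential decay. Let $\delta=1/(84D)$ and

$$\widetilde G_i=G_i-\delta I+\delta f_0y^\top.$$

Solutions of $\dot x=\widetilde G_{i(t)}x$ satisfy

$$x(t)=e^{-\delta t}\Phi(t,0)x(0)+\delta\int_0^te^{-\delta(t-s)}\Phi(t,s)f_0\;y^\top x(s)\,ds. \tag{13}$$

Hence $\eta(t)=e^{\delta t/4}|y^\top x(t)|$ obeys

$$\eta(t)\le|y^\top\Phi(t,0)x(0)|+\int_0^t\delta e^{-3\delta(t-s)/4}\psi(t,s)\,\eta(s)\,ds.$$

By (12), the kernel has integral at most $\frac12\cdot\frac43+\frac12\cdot14D\delta=\frac34$. Taking maxima over bounded time intervals, we obtain

$$\sup_t\eta(t)\le4\sup_t|y^\top\Phi(t,0)x(0)|.$$

By (11), the right side is at most $6K_0|x(0)|$. By (12), it is at most $4$ when $x(0)=f_0$. Returning to (13),

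$$e^{\delta t/4}|x(t)|\le K_0|x(0)|+\tfrac43K_0\sup\eta\le9K_0^2|x(0)|.$$

Define a norm on $V$ by

$$\|x(0)\|_V=\sup_{t\ge0,\ i(\cdot)}e^{\delta t/4}\max\Big\{|y^\top x(t)|,\ \frac{|x(t)|}{9K_0^2}\Big\}.$$

The preceding bounds show that

$$\frac{|x|}{9K_0^2}\le\|x\|_V\le6K_0|x|,\qquad |y^\top x|\le\|x\|_V,\qquad\|f_0\|_V\le4. \tag{14}$$

The distortion is at most $54K_0^3=432\cdot729^m\le e^{9m}\le K$. Concatenating switching signals gives $\|e^{t\widetilde G_i}\|_V\le e^{-\delta t/4}$ for all $t\ge0$.

### B.5 Chaining copies

We use a new copy of $V$ every $N$ steps. Let $\bar b=\lfloor(k-1)/N\rfloor$, and give $X=V^{\bar b+1}$ the norm $\|x\|=(\sum_{a=0}^{\bar b}\|x_a\|_V^2)^{1/2}$. Its distortion is at most $K$, and its dimension is $O(k)$.

Write each $j<k$ as $j=bN+i-1$ with $1\le i\le N$. Define

$$(A_jx)_a=-\delta x_a\quad(a\ne b),\qquad (A_jx)_b=\widetilde G_ix_b+\delta f_0\sum_{a<b}33^{a-b}\,y^\top x_a.$$

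The block-diagonal part has measure at most $-\delta/4$. By (14), the remaining part has norm at most $4\delta/32$. Hence $\mu(A_j)\le-\delta/8=-1/(672D)$. Also $|A_j|\le12+3\delta\le13$. Since $13\cdot672D\le\kappa$, the matrices $(\ell/13)A_j$ belong to $\mathcal A$. This rescaling does not affect (3).

Take $z=(f_0,0,\dots,0)$ and $w=(y,33y,\dots,33^{\bar b}y)$. Then $|z|=w^\top z=1$ and $|w|\le2\cdot33^{k/N}$. If $k=N$, there is only one copy, and (14) gives $\|z\|\,\|w\|_*\le4$.

It remains to prove (3). For $j=bN+i-1<k$, let

$$Z_j=\{x:\ x_b\in V_{i-1},\ x_a=0\text{ for }a>b\},$$

and let $Z_k=X$. These subspaces increase with $j$ and contain $z$. By (10), $A_jZ_j\subseteq Z_{j+1}$. For $x\in Z_j$,

$$w^\top A_jx=33^b\,y^\top G_ix_b-\delta\sum_{a\le b}33^ay^\top x_a+\delta\sum_{a\le b}33^ay^\top x_a=0,$$

again by (10). This proves (3). ∎

## C Proof of Theorem 4.1

We hide the matrices by a random rotation. The conditioning argument is of the kind used for matrix-vector query lower bounds, for example by Chewi et al. (2023).

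Take the data of Proposition 4.3 on $X=\mathbb R^d$, and scalars $s_0,\dots,s_k$. Let $r$ be large, and let $U$ be a uniformly random orthogonal map of $X\otimes\mathbb R^r$. For $t\in[t_j,t_{j+1})$ and $j<k$, set

$$g(x,t)=U(A_j\otimes I_r)(U^\top x-s_jz\otimes e_1).$$

For $t\ge t_k$, use the same formula with $j=k$ and $A_k=-\gamma I$. The norm

$$\Big\|U\sum_q\xi_q\otimes e_q\Big\|=\Big(\sum_q\|\xi_q\|^2\Big)^{1/2}$$

shows that the system belongs to $\mathcal C(\gamma,\ell,K)$. Its equilibrium is $x^*(t_j)=s_jU(z\otimes e_1)$.

Let $W_j$ be the span of the vectors $A_{j_s}\cdots A_{j_1}z$ with $s\ge1$ and $j_1<\dots<j_s<j$. Then $W_0=\{0\}$, and (3) gives

$$A_j(W_j+\mathbb Rz)\subseteq W_{j+1}\subseteq w^\perp\qquad(j<k). \tag{15}$$

**What the algorithm learns.** We define increasing random subspaces $R_j\subseteq\mathbb R^r$, starting from $R_{-1}=\{0\}$. Put

$$\mathcal E_j=W_j\otimes e_1+X\otimes R_{j-1}.$$

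Let $\xi_j$ be the component of $U^\top x_j$ orthogonal to $\mathcal E_j$, and write $\xi_j=\sum_{i=1}^de_i\otimes\xi_{j,i}$. Set $R_j=R_{j-1}+\operatorname{span}\{\xi_{j,1},\dots,\xi_{j,d}\}$. Then

$$U^\top x_j\in W_j\otimes e_1+X\otimes R_j. \tag{16}$$

Let $\mathcal F_j$ be generated by the seed, the vectors $\xi_0,\dots,\xi_{j-1}$, and the restriction $U|_{\mathcal E_j}$. We claim that $x_j$ is $\mathcal F_j$-measurable and that, given $\mathcal F_j$, the map $U$ is uniform among the orthogonal extensions of $U|_{\mathcal E_j}$.

This is clear for $j=0$. Assume it for $j$. Revealing $\xi_j$ reveals the preimage of one known vector and determines $\mathcal E_{j+1}$, which contains $\mathcal E_j$ and $\xi_j$. Revealing $U|_{\mathcal E_{j+1}}$ then reveals the images of known vectors. By invariance of Haar measure, each operation leaves $U$ uniform on the remaining orthogonal complement. By (15) and (16), the answer $g(x_j,t_j)$ is the image of a known vector of $\mathcal E_{j+1}$. So $x_{j+1}$ is $\mathcal F_{j+1}$-measurable, which completes the induction.

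**The first copy stays hidden.** Let $\epsilon_j$ be the projection of $e_1$ onto $R_j^\perp$. We show that $|\epsilon_k|\to1$ in probability as $r\to\infty$, uniformly over algorithms.

Suppose that $\epsilon_{j-1}\neq0$, and let $\hat\epsilon=\epsilon_{j-1}/|\epsilon_{j-1}|$. Then

$$\mathcal E_j^\perp=(W_j^\perp\otimes\hat\epsilon)\oplus\big(X\otimes(R_{j-1}+\mathbb R\hat\epsilon)^\perp\big).$$

Given $\mathcal F_j$, either $\xi_j=0$, in which case $\epsilon_j=\epsilon_{j-1}$, or $\xi_j$ has a uniformly random direction in this space. In the second case, up to a common scalar, we may write $\xi_{j,i}=\alpha_i\hat\epsilon+\beta_i$. Here $\alpha$ is a standard Gaussian vector in $W_j^\perp$, and the $\beta_i$ are independent standard Gaussian vectors in $(R_{j-1}+\mathbb R\hat\epsilon)^\perp$, a space of dimension at least $r-kd-1$.

Let $\beta$ be the matrix with columns $\beta_i$. A unit vector in the span of the $\xi_{j,i}$ has inner product at most $|\alpha|/\sigma_{\min}(\beta)$ with $\hat\epsilon$. Hence

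$$|\epsilon_j|^2\ge|\epsilon_{j-1}|^2\Big(1-\frac{|\alpha|^2}{\sigma_{\min}(\beta)^2}\Big).$$

We have $\mathbb E|\alpha|^2\le d$, and $\beta^\top\beta/r\to I_d$ in probability. Since $k$ and $d$ are fixed, the assertion follows. Fix $r$ so that $|\epsilon_k|\ge1/2$ with probability at least $9/10$ for every algorithm.

**The error.** By (15) and (16),

$$(w\otimes\epsilon_k)^\top U^\top\big(x_k-x^*(t_k)\big)=-s_k|\epsilon_k|^2.$$

On the event $|\epsilon_k|\ge1/2$, the Cauchy–Schwarz inequality gives

$$|x_k-x^*(t_k)|\ge\frac{|s_k|}{2|w|},\qquad \|x_k-x^*(t_k)\|\ge\frac{|s_k|}{2\|w\|_*}. \tag{17}$$

For (i), take every $s_j=1$. The first bound in (17) is then at least $\frac14\,33^{-k/N}$.

For (ii), use the field $-\gamma x$ before time $t_{k-N}$, which reveals nothing about $U$. From then on, use the construction above with horizon $N$ and $s_j=j\rho/\|z\|$. The second bound in (17) is at least $N\rho/8$.

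Since $N\ge c_0\kappa^2\Lambda$, both statements hold with $C=8/c_0$. ∎

## D Proof of Proposition 4.6

Put $\omega=\sqrt{\ell^2-\gamma^2}$, $\lambda=-\gamma+\mathrm i\omega$, $\alpha=\arg\lambda<\pi$ and $\theta=\arg(1+h\lambda)/\alpha$. By continuity in $\ell$, we may assume $|A|<\ell$.

On the strip $0\le\operatorname{Re}\zeta\le1$, let $A_\zeta=P^{(1-\zeta)/2}AP^{-(1-\zeta)/2}$. For a fixed complex vector $\xi$, the function

$$q(\zeta)=\xi^*(A_\zeta-\lambda I)(A_\zeta-\bar\lambda I)^{-1}\xi$$

is bounded and holomorphic. With $v=(A_\zeta-\bar\lambda I)^{-1}\xi$, we have $q=|A_\zeta v|^2-2\lambda\operatorname{Re}(v^*A_\zeta v)+\lambda^2|v|^2$. Therefore

$$\operatorname{Im}q=-2\omega\big(\operatorname{Re}(v^*A_\zeta v)+\gamma|v|^2\big),\qquad \operatorname{Im}(\bar\lambda q)=\omega\big(\ell^2|v|^2-|A_\zeta v|^2\big).$$

Imaginary powers of $P$ are unitary. So the first expression is nonnegative on $\operatorname{Re}\zeta=0$, and the second on $\operatorname{Re}\zeta=1$.

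The harmonic function $\operatorname{Im}(e^{-\mathrm i\alpha\zeta}q(\zeta))$ is thus nonnegative on both boundary lines. It is $O(e^{\alpha|\operatorname{Im}\zeta|})$ with $\alpha<\pi$, so the Phragmén–Lindelöf principle makes it nonnegative throughout the strip. At $\zeta=\theta$, this gives

$$0\le\operatorname{Im}\big((1+h\bar\lambda)q\big)=\frac\omega h\Big((1-2h\gamma+h^2\ell^2)|v|^2-|v+hA_\theta v|^2\Big).$$

As $\xi$ varies, $v$ ranges over all vectors. ∎

## E Proof of Theorem 5.1

Take $C_1=33\cdot216/c_0$. If $\kappa<12$, then $h\ell>2$, and the scalar system $\dot x=-\ell x$ proves both statements.

Suppose now that $\kappa\ge12$. Apply Proposition 4.3 with $(3\gamma,\ell/2)$ in place of $(\gamma,\ell)$. Then $N\ge c_0\kappa^2\Lambda/216$, so $h\gamma\ge33/N$ and $1+h\gamma>33^{1/N}$.

Put $M_j=A_j+\gamma I$ for $j<k$, and let $\Pi=(I+hM_{k-1})\cdots(I+hM_0)$. Expanding the product and using (3) gives $w^\top\Pi z=(1+h\gamma)^k$. Define

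$$M_\pm=-\frac\ell2I\pm\frac{\ell}{4K}\,\frac{zw^\top}{|w|}.$$

All the matrices $M_j$ and $M_\pm$ have Euclidean norm at most $3\ell/4$ and measure at most $-2\gamma$. Moreover,

$$\operatorname{tr}\big((I+hM_+)\Pi\big)-\operatorname{tr}\big((I+hM_-)\Pi\big)=\frac{h\ell}{2K}\,\frac{(1+h\gamma)^k}{|w|}.$$

The right side grows exponentially in $k$, while $d=O(k)$. For large $k$ it exceeds $2d$, so one of the two products has spectral radius greater than one. Call the corresponding matrix $M_k$. Running through $M_0,\dots,M_k$ periodically, each for time $h$, proves (i).

For (ii), choose a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ that equals one near zero and satisfies $|s\chi'(s)|\le\gamma/(K\ell)$. A slowly varying function of $\ln s$ will do. Define

$$g(x)=-2\gamma x+\sum_{j=0}^k\chi(|x-a_j|)\,(M_j+2\gamma I)(x-a_j),$$

with centers $a_j$ so far apart that the supports are disjoint.

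Every Jacobian of $g$ is a convex combination of $-2\gamma I$ and one $M_j$, plus a matrix of Euclidean norm at most $\gamma/K$. It therefore has Euclidean norm at most $\ell$ and measure at most $-\gamma$, so the system belongs to $\mathcal C(\gamma,\ell,K)$.

Finally, $Dg(a_j)=M_j$. If the Euler map were nonexpansive in some norm, every $I+hM_j$ would have induced norm at most one. This is impossible, because their product has spectral radius greater than one. ∎
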